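# Optimal Differentially Private Learning with the Graph-Guided Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the feature graph determines the cost of differential privacy in the graph-guided fused Lasso. When gradients are bounded coordinatewise by $G$, the error of the private Lasso is polylogarithmic in the dimension $d$, whereas known bounds for the graph-guided model grow as a power of $d$. We show that the deciding quantity is the expansion of subgraphs. For linear losses on every bounded-degree graph without long unbranched paths, the minimax excess empirical risk is, up to logarithmic factors,
$$\max_H\ \min\Big\{\lambda\,h(H),\ \frac{G\sqrt{|H|}}{n\epsilon}\Big\},$$
where $H$ ranges over induced subgraphs and $h$ is the Cheeger constant. For smooth losses we obtain the minimax rates $(n\epsilon)^{-1/2}$ on branching trees, $(n\epsilon)^{-2/5}$ on bounded-degree planar graphs, and $(n\epsilon)^{-2/(q+3)}$ on lattices of dimension $q\ge2$. On expanders, a factor $\sqrt d$ is unavoidable. A hereditary class of bounded-degree graphs admits a polynomial rate with polylogarithmic dependence on $d$ if and only if it has strongly sublinear separators.

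## I. Introduction

Genetic records and medical images often have far more features than there are people in a study, and they are highly sensitive. Differential privacy (DP) [1] allows models to be trained on such data, but its cost usually grows with the number of features. It is therefore important to know which structural assumptions remove this growth.

One common assumption is that the features are the vertices of a graph, and that adjacent features have similar coefficients. Given a dataset $D=(l_1,\dots,l_n)$, the graph-guided fused Lasso [2] is
$$\min_{\|x\|_1\le1}\Big\{F(x):=\frac1n\sum_{i=1}^n f(x,l_i)+\lambda\|Ax\|_1\Big\},\qquad A=[W;I],\tag{1}$$
where $W$ is the signed edge–vertex incidence matrix of the graph.

Xu et al. [3] designed private alternating direction methods of multipliers (ADMM) with this model as their main application. Their utility bound grows polynomially with $d$. Without the graph, the private Frank–Wolfe method has error $\tilde O((n\epsilon)^{-2/3})$, with only logarithmic dependence on $d$ [4]. This raises a basic question: for which graphs can the dependence on $d$ be removed, and what is the optimal rate?

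Our contributions are as follows.

- We propose an algorithm, DP-GraphFW, whose error is controlled by the size and expansion of the induced subgraphs.
- We prove a lower bound for all private algorithms. For linear losses, it matches the upper bound up to logarithms on each individual graph without long unbranched paths.
- For smooth losses, we determine the minimax rates on trees, planar graphs, lattices and expanders. We also characterize the hereditary classes with nearly dimension-free polynomial rates.

Section II gives the setting and earlier work, and Section III collects preliminaries. Section IV presents the algorithm and the main theorems. Section V applies them to specific graphs, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

### A. Problem Setting

The graph $\mathcal G=(V,E)$ is public, simple and unweighted, with $d=|V|$. We write $f(x)=\frac1n\sum_i f(x,l_i)$. The radius in (1) is set to one by rescaling. The excess risk of a feasible output $\hat x$ is $F(\hat x)-\min F$.

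### B. Related Work

Worst-case rates for private convex optimization were established in [5]. Private ADMM for nonsmooth regularizers was studied in [3], [6].

In the $\ell_1$ geometry, nonsmooth objectives have the optimal rate $\tilde\Theta(\sqrt d/(n\epsilon))$ [7]. This is the best upper bound we know of for (1) on a general graph. The Frank–Wolfe bound of [4] depends on the logarithm of the number of candidate solutions of a linear subproblem. For (1) these candidates correspond to connected vertex sets, and there are exponentially many even on a binary tree. Graph-dependent rates are known for non-private total variation denoising [8], [9], which is a different problem.

Our proofs borrow several ideas. The comparison principle and the level-set description of total variation denoising are classical [10]. Obtaining graph decompositions by duality follows Räcke [11], and Lemma 5 is related to fractional fragility [12]. Sampling the paths of a multicommodity flow was used by Grohe and Marx [13]. Counting cuts through a spanning tree comes from [14]. Lemma 8 is a version of the fingerprinting lemma [15], [16].

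## III. Preliminaries

**Notations.** We identify a vertex set with its induced subgraph and put $x(S)=\sum_{i\in S}x_i$. The number of edges between $S$ and $S'$ is $e(S,S')$. The Cheeger constant of $H$ is
$$h(H)=\min_{S\subset H,\ 0<|S|\le|H|/2}\frac{e(S,H\setminus S)}{|S|},$$
with $h(H)=\infty$ if $|H|=1$.

A *branch vertex* has degree at least three in $\mathcal G$. The graph is *$r$-branching* if every connected set of $r$ vertices contains a branch vertex. For example, minimum degree three gives $r=1$.

Unless stated otherwise, $c,C,C_0,C_1$ denote positive constants depending only on the degree bound $\Delta$. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda=\log(dn/\delta)$.

### A. Differential Privacy

**Definition 1 ([1]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ differing in one record.

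For a scalar of sensitivity $\zeta$, the Laplace mechanism [1] is $(\epsilon_0,0)$-DP and has error at most $(\zeta/\epsilon_0)\log(1/p)$ with probability $1-p$. For $N$ scores of sensitivity $\zeta$, the exponential mechanism [17] is $(\epsilon_0,0)$-DP. With probability at least $1-p$, it selects a score within $(2\zeta/\epsilon_0)\log(N/p)$ of the maximum.

### B. Rényi Differential Privacy

**Definition 2 ([18]).** A mechanism is $(\alpha,\beta)$-RDP if its output laws on neighboring datasets have Rényi divergence of order $\alpha$ at most $\beta$.

**Lemma 1 ([18], [19]).** An $(\epsilon_0,0)$-DP mechanism is $(\alpha,\alpha\epsilon_0^2/2)$-RDP for every $\alpha>1$. The second parameter adds under adaptive composition. Moreover, $(\alpha,\beta)$-RDP implies $(\beta+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

### C. Multicommodity Flows

We use the product-demand theorem of Leighton and Rao in the following form.

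**Lemma 2 ([20]).** Let a graph $X$ on at most $d$ vertices have nonnegative vertex weights $\nu$ of total $M>0$ and edge capacities $\gamma$. Suppose that every cut satisfies $\gamma(Y,X\setminus Y)\ge\nu(Y)\nu(X\setminus Y)/(tM)$. Then there is a random path $P$, whose endpoints are independent with law $\nu/M$, such that
$$\Pr[e\in P]\le Ct\,\gamma(e)\log d/M\quad\text{for every edge }e.$$

## IV. Differentially Private Graph-Guided Fused Lasso

### A. Differentially Private Frank–Wolfe on a Graph

Each Frank–Wolfe step maximizes $\langle\theta,w\rangle-\lambda\|Aw\|_1$ for a private vector $\theta$. Our algorithm first finds a small set that supports a nearly optimal $w$. It then releases $\theta$ only on this set.

Define the denoised vector and the value of a nonempty set by
$$z=z(\theta)=\arg\min_{z'}\ \tfrac12\|z'-\theta\|_2^2+\lambda\|Wz'\|_1,\qquad \rho(H)=\frac{\theta(H)-\lambda e(H,V\setminus H)}{|H|}.$$
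High level sets of $z$ have large value, but they may be too big to release. We therefore cut them into small pieces.

A random partition of $V$ chosen in advance cannot do this well. On a deep binary tree, if each edge is cut with probability at most $1/t$, the part containing the root has expected size exponential in $t$. Instead, we use a public family $\mathcal X$ of connected sets, given by Lemma 5, and let the pieces depend on the level set.

A *window* is a pair $(X,v)$ with $v\in X\in\mathcal X$. For $i\in X$, let $z^{X,v}_i$ be the maximum, over paths from $v$ to $i$ in $X$, of the smallest value of $z$ on the path. Thus $\{z^{X,v}\ge\tau\}$ is the component of $v$ in $X\cap\{z\ge\tau\}$. Given parameters $K$ and $b$, put
$$\operatorname{val}(X,v)=\max_{\emptyset\ne H\subseteq X}\min\Big\{\rho(H),\ \min_{i\in H}z_i^{X,v}\Big\},$$
$$\operatorname{low}(X,v)=\max\Big\{\max_i z_i-b,\ \text{the }(K+1)\text{-th largest entry of }z^{X,v}\Big\}.$$
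The second term of $\operatorname{low}$ is omitted when $|X|\le K$.

**Algorithm 1: DP-GraphFW$(\mathcal X,K,T,b,\epsilon_0)$**

**Initialize** $x_0=0$. Every mechanism below uses privacy parameter $\epsilon_0$. **For** $j=1,\dots,T$:

1. Set $\theta=-\nabla f(x_{j-1})$ and $U=\emptyset$.
2. For each of the vectors $\theta$ and $-\theta$:
   - Select a window $(X,v)$ by the exponential mechanism with score $\operatorname{val}-\operatorname{low}$.
   - Select $\min\{K,|X|\}$ distinct vertices of $X$, one at a time, by the exponential mechanism with scores $z^{X,v}$. Add them to $U$.
3. Release $\hat\theta_i$, an estimate of $\theta_i$, by the Laplace mechanism for each $i\in U$.
4. Let $w_j$ maximize $\langle\hat\theta,w\rangle-\lambda\|Aw\|_1$ over $\|w\|_1\le1$ with $\operatorname{supp}w\subseteq U$.
5. Set $x_j=x_{j-1}+\frac2{j+1}(w_j-x_{j-1})$.

**Output** $x_T$.

### B. Privacy Guarantee Analysis

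**Assumption 1.** On the unit $\ell_1$-ball, each loss is convex and differentiable, with
$$\|\nabla f(x,l)\|_\infty\le G,\qquad \|\nabla f(x,l)-\nabla f(x',l)\|_\infty\le L\|x-x'\|_1.$$

This covers logistic and least-squares losses with bounded features and responses. The case $L=0$ is that of linear losses.

**Assumption 2.** All degrees are at most $\Delta$, where $1\le\Delta\le d-2$. Also $\lambda>0$, $1/n\le\epsilon\le1$ and $0<\delta\le1/e$.

**Theorem 1 (Privacy guarantee).** DP-GraphFW is $(\epsilon,\delta)$-DP if
$$\epsilon_0=\frac{\epsilon}{\sqrt{18KT\log(1/\delta)}}.\tag{2}$$

The proof is in Appendix A. To state the utility bound, define
$$\psi_L(s)=\frac{G\sqrt s}{n\epsilon}+\Big(\frac{LG^2s}{n^2\epsilon^2}\Big)^{1/3},\qquad
\Phi_L=\max_{\emptyset\ne H\subseteq V}\min\{\lambda h(H),\ \psi_L(|H|)\}.\tag{3}$$

**Theorem 2 (Utility guarantee).** There are data-independent parameters satisfying (2) for which, on every dataset,
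$$\mathbb E\,F(x_T)-\min F\le C\Lambda^5\,\Phi_L .$$
The algorithm uses $T=1+\lfloor L/\Phi_L\rfloor$ full gradients. In the trivial cases $\lambda\ge G$ or $\Phi_L\ge G$, we output $0$ instead.

The proof is in Appendix B. Single vertices contribute $\psi_L(1)$ to (3), which is the Lasso rate. A larger subgraph can either be broken up, at a cost of about $\lambda h(H)$, or be released whole, at a cost of about $\psi_L(|H|)$.

### C. Lower Bounds

Let $\mathcal R_L$ be the minimax expected excess risk of $(\epsilon,\delta)$-DP algorithms for (1), in the worst case over losses satisfying Assumption 1.

**Theorem 3 (Lower bound).** Suppose $\lambda\le G/(8\Delta)$ and $\delta\le c/n$.

(i) $\mathcal R_0\ge cG/(n\epsilon)$.

(ii) Let $H_1,\dots,H_m$ be sets of $s$ vertices each, at pairwise distance at least four. Suppose that each has Cheeger constant at least $h>0$ and contains at least $\beta s\ge C$ branch vertices. Then
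$$\mathcal R_L\ge c\beta\min\Big\{\frac{\lambda h}{\log d},\ \frac Lm,\ \frac{G\sqrt{\beta ms}}{n\epsilon}\Big\}.$$
For $m=1$, the term $L/m$ is omitted and the hard losses are linear.

The proof is in Appendix C. Some restriction on $\lambda$ is necessary, because $x=0$ solves (1) whenever $\lambda\ge G$. Combining Theorems 2 and 3 gives our main result, proved in Appendix D.

**Theorem 4 (Minimax risk of a graph).** Let $\mathcal G$ be $r$-branching, $\lambda\le G/(8\Delta)$ and $\delta\le c/n$. Then, for a constant $c_r>0$ depending only on $r$ and $\Delta$,
$$\frac{c_r\,\Phi_0}{\log d}\le\mathcal R_L\le C\Lambda^5\Phi_L.$$
In particular, $\mathcal R_0=\tilde\Theta(\Phi_0)$.

The branching condition cannot be dropped. On a path, a linear problem is solved by $0$ or by a signed, normalized indicator of an interval. The exponential mechanism then has error $O(G\log d/(n\epsilon))$, which can be far below $\Phi_0$.

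## V. Results on Specific Graphs

In this section we fix $\Delta$, $G$, $L$ and $0<\lambda\le G/(8\Delta)$. We take $\delta=n^{-2}$ and $n\epsilon$ sufficiently large. Constants may depend on the fixed parameters and on the graph class. Proofs are in Appendix D.

A class has *separator exponent* $q\ge1$ if $h(H)\le C|H|^{-1/q}$ for every induced subgraph $H$ of a member with $|H|\ge2$. It has *strongly sublinear separators* if this holds for some finite $q$. Bounded-degree forests have $q=1$, and bounded-degree planar graphs have $q=2$ [21].

**Corollary 1.** On a class with separator exponent $q$,
$$\mathcal R_0=\tilde O\big((n\epsilon)^{-2/(q+2)}\big),\qquad \mathcal R_L=\tilde O\big((n\epsilon)^{-2/(q+3)}\big)\quad(L>0).$$
For $q=1$, both bounds are tight up to logarithms on every $r$-branching tree with $r$ fixed and $d\ge C(n\epsilon)^{3/2}$. For integers $q\ge2$, they are tight on the lattice $\{1,\dots,N\}^q$ with $N\ge Cn\epsilon$.

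**Table I. Minimax excess risk, up to logarithmic factors.**

| Graph | Linear losses | Smooth losses |
|---|---|---|
| Lasso without a graph [4] | $(n\epsilon)^{-1}$ | $(n\epsilon)^{-2/3}$ |
| Branching trees | $(n\epsilon)^{-2/3}$ | $(n\epsilon)^{-1/2}$ |
| Square lattice; worst planar graph | $(n\epsilon)^{-1/2}$ | $(n\epsilon)^{-2/5}$ |
| Cubic lattice | $(n\epsilon)^{-2/5}$ | $(n\epsilon)^{-1/3}$ |
| 3-regular expanders | $\min\{1,\sqrt d/(n\epsilon)\}$ | $\min\{1,\sqrt d/(n\epsilon)\}$ |

The last row follows from Theorem 3 with $H_1=V$ and the general upper bound of [7].

**Corollary 2.** Let a class of bounded-degree graphs be closed under induced subgraphs, and fix $\epsilon$. A bound $\mathcal R_L\le C(\log d)^Cn^{-c}$ holds throughout the class, for some $C,c>0$, if and only if the class has strongly sublinear separators.

## VI. Conclusions and Further Work

Large expanding subgraphs are the obstruction to private learning with the graph-guided fused Lasso. They determine the minimax risk of linear losses on each branching graph, and that of smooth losses on the families in Table I.

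Three questions remain open. First, for smooth losses on an arbitrary individual graph, our bounds need not match unless the graph contains enough separated copies of its hardest subgraph. Second, our constants depend on the maximum degree. Third, although $\mathcal X$ depends only on public information and has polynomial size, we do not give a polynomial-time construction of it.

## Appendix A: Proof of Theorem 1

We first record three properties of the denoiser.

**Lemma 3.** Let $z=z(\theta)$.

(a) $\langle\theta,w\rangle-\lambda\|Ww\|_1\le\langle z,w\rangle$ for all $w$.

(b) If $S=\{z\ge\tau\}$, then $\theta(S)-\lambda e(S,V\setminus S)=z(S)$.

(c) $\|z(\theta)-z(\theta')\|_\infty\le\|\theta-\theta'\|_\infty$.

*Proof.* The optimality condition is $\theta_i-z_i=\lambda\sum_{j\sim i}u_{ij}$, where $u_{ij}=-u_{ji}$ is a subgradient of $|\cdot|$ at $z_i-z_j$. Since $|u_{ij}|\le1$, we get (a). Summing over $S$ gives (b), because $u_{ij}=1$ on every edge leaving $S$.

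For (c), let $\zeta=\|\theta-\theta'\|_\infty$, $z'=z(\theta')$ and $S=\{z-z'>\zeta\}$. On an edge $(i,j)$ leaving $S$ we have $z_i-z_j>z_i'-z_j'$, so $u_{ij}\ge u'_{ij}$. Summing over $S$ gives $(z-z')(S)\le\zeta|S|$. Hence $S$ is empty. The other direction is symmetric. ∎

*Proof of Theorem 1.* Given the earlier outputs, $\theta$ has $\ell_\infty$-sensitivity $\zeta=2G/n$. By Lemma 3(c), so do $z$ and $z^{X,v}$. Each of $\rho(H)$, $\operatorname{val}$ and $\operatorname{low}$ therefore has sensitivity at most $\zeta$, and the window score has sensitivity at most $2\zeta$. We calibrate the mechanisms to these bounds.

There are at most $T(2+4K)\le6KT$ calls. Take $\alpha=1+2\log(1/\delta)/\epsilon\le3\log(1/\delta)/\epsilon$. By Lemma 1 and (2), the composition is $(\alpha,\epsilon/2)$-RDP, and hence $(\epsilon,\delta)$-DP. ∎

## Appendix B: Proof of Theorem 2

We need three lemmas.

**Lemma 4.** For an integer $t\ge1$, every connected set with at least $t$ vertices can be partitioned into connected sets with sizes in $[t,(\Delta+1)t]$.

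*Proof.* Root a spanning tree and repeatedly remove a minimal rooted subtree with at least $t$ vertices. Each has at most $\Delta t$ vertices. Attach the remainder, which has fewer than $t$ vertices, to the last subtree removed. ∎

The next lemma is the main structural step. It shows that one small public family suffices to fragment every vertex set.

**Lemma 5.** Let $t>0$. Let $k$ be the largest size of a set $H$ with $h(H)\ge1/(C_0t\log^4d)$, and put $K=\lceil C_0k\log d\rceil$. There is a family $\mathcal X$ of at most $Cd^3(1+t^2)$ connected sets such that every $S\subseteq V$ has a partition with the following properties:

- Each part has at most $K$ vertices and is a connected component of $S\cap X$ for some $X\in\mathcal X$.
- At most $|S|/t$ edges join different parts.

*Proof.* If $t\le2/\Delta$, take all singletons. Otherwise put $t_1=\lceil4t\log_2(2d)\rceil\le Ct\log d$ and $t_2=C_0t\log^4d\ge t_1$.

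*Step 1: reduction to a weighted problem.* A *hierarchy* is a recursive bipartition of $V$ down to singletons. Its sets are called clusters. Call a component of $S\cap X$ *large* if it has more than $K$ vertices. Let $\operatorname{cost}(S)$ count, over all clusters $X$, the edges that lie in a large component of $S\cap X$ and join the two children of $X$.

Proceeding from the root, keep each component that is not large, and split each large one between the children. This partitions $S$ into parts of the required form and cuts $\operatorname{cost}(S)$ edges.

We will show that for any weights $\mu_S\ge0$ with $\sum_S\mu_S|S|=1$, some hierarchy satisfies
$$\sum_S\mu_S\operatorname{cost}(S)\le\frac1{2t}.\tag{4}$$
The minimax theorem then gives a random hierarchy with $\mathbb E\operatorname{cost}(S)\le|S|/(2t)$ for all $S$. Sample $\lceil\Delta^2t^2d\rceil$ independent copies. Since $\operatorname{cost}(S)\le\Delta|S|/2$, Hoeffding's inequality shows that the average cost of a given $S$ exceeds $|S|/t$ with probability at most $e^{-2d}$. Some sample therefore works for all $2^d$ sets. Let $\mathcal X$ consist of the connected components of its clusters.

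*Step 2: building the hierarchy.* For a cluster $X$, let $\nu_X(v)$ be the total weight of the sets $S$ for which $v$ lies in a large component of $S\cap X$. Define $\gamma_X(e)$ in the same way for edges, and put $\tilde\nu_X(v)=\nu_X(v)+1/d$. We claim that every $X$ with $|X|\ge2$ has a nontrivial bipartition with
$$\gamma_X(Y,X\setminus Y)\le\min\{\tilde\nu_X(Y),\tilde\nu_X(X\setminus Y)\}/t_1.\tag{5}$$

Given the claim, split recursively along such cuts and charge the lighter side. The weights $\tilde\nu_X(v)$ do not increase down the hierarchy, and $1/d\le\tilde\nu_X(X)\le2$. Each vertex is thus on the lighter side at most $\log_2(2d)$ times, and is charged at most $\tilde\nu_V(v)/t_1$ each time. The total is at most $2\log_2(2d)/t_1$, which proves (4).

*Step 3: sampling a subgraph.* Suppose the claim fails for $X$, and drop the subscript. Give each large component of $S\cap X$ the weight $\mu_S$. Let $\omega>0$ be the total weight of these components, and let $M=\nu(X)$. Then
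$$\nu(v)\le\omega,\qquad\gamma(e)\le\omega,\qquad\sum_e\gamma(e)\le\Delta M,\qquad M>K\omega.$$
Since (5) fails for every cut, Lemma 2 applies with $t_1$ in place of $t$.

A connected set with at most $t_2$ vertices has Cheeger constant at least $1/t_2$, so it has at most $k$ vertices. Hence every large component has more than $t_2$ vertices, and $M>t_2\omega$. Using Lemma 4, cut each large component into connected *pieces* with sizes in $[t_1,(\Delta+1)t_1]$. Each piece inherits the weight of its component.

Let $N=\lceil M/(\omega t_1)\rceil\le2M/(\omega t_1)$. Draw $N$ independent pairs $(P_i,v_i)$, where $P_i$ is a piece and $v_i\in P_i$. Each such pair has probability equal to the weight of the piece divided by $M$. Then $v_i$ has law $\nu/M$.

Fix an auxiliary graph on $\{1,\dots,N\}$ with Cheeger constant at least one and degrees at most an absolute constant $D_0$. Such graphs exist for every $N\ge2$ [22]. For each of its edges $ij$, independently draw a path from Lemma 2, conditioned on the endpoints $v_i,v_j$.

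A vertex lies in at most $N(\Delta+1)t_1\omega/M\le C$ sampled pieces in expectation. Split the auxiliary graph into at most $2D_0$ matchings. Within a matching the paths are independent, and an edge of $\mathcal G$ lies on at most $CNt_1\omega\log d/M\le C\log d$ of them in expectation. The expected length of a path is at most $Ct_1\log d$. By the Chernoff and Markov inequalities, there is an outcome in which:

- every vertex lies in at most $C\log d$ sampled pieces;
- every edge lies on at most $C\log d$ sampled paths;
- the union $Z$ of these pieces and paths has at most $CNt_1\log d$ vertices.

*Step 4: the contradiction.* Every set with more than $k$ vertices has Cheeger constant below $1/t_2$. Split $Z$ repeatedly along such cuts until all parts have at most $k$ vertices. Charging the smaller side shows that at most $|Z|\log_2d/t_2$ edges are cut.

Call $i$ *spoiled* if $P_i$, or one of the paths at $i$, contains a cut edge. For $C_0$ large, the number of spoiled indices is at most
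$$CNt_1\log^3d/t_2\le N/(8D_0).$$
After deleting them, the auxiliary graph has a component with at least $N/4$ vertices. Otherwise some union of components would have size in $[N/4,N/2]$ and at most $N/8$ leaving edges.

The pieces indexed by this component all lie in one part of $Z$. Therefore
$$k\ge\frac{Nt_1}{4C\log d}>\frac{K}{4C\log d},$$
which is false for $C_0$ large. This proves the claim and the lemma. ∎

**Lemma 6.** Let $a>0$, $t=4\lambda/a$ and $b=4a(1+\log_2d)$, and take $\mathcal X,K$ from Lemma 5. If every mechanism in iteration $j$ has error at most $a$, then $w_j$ maximizes $\langle\theta,w\rangle-\lambda\|Aw\|_1$ over the unit $\ell_1$-ball to within $b$.

*Proof.* We first show that a window with a high score exists. Let $S_i=\{z\ge\max z-4ai\}$. Since $1\le|S_i|\le d$, some integer $0\le i\le\log_2d$ has $|S_{i+1}|\le2|S_i|$. Put $\tau=\max z-4ai$.

Partition $S_{i+1}$ by Lemma 5. Intersect the parts with $S_i$ and split them into connected components. At most $2|S_i|/t$ edges join the resulting sets $H$. By Lemma 3(b),
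$$\sum_H|H|\rho(H)\ge z(S_i)-4\lambda|S_i|/t\ge(\tau-a)|S_i|.$$
So one of them has $\rho(H)\ge\tau-a$.

Choose $v\in H$, and let $X$ be the member of $\mathcal X$ associated with the part containing $H$. Then $z^{X,v}\ge\tau$ on $H$, so $\operatorname{val}(X,v)\ge\tau-a$. The set $\{z^{X,v}\ge\tau-4a\}$ is exactly this part, and has at most $K$ vertices. Also $\max z-b\le\tau-4a$. Hence $\operatorname{low}(X,v)\le\tau-4a$, and the score is at least $3a$.

Now let $(X,v)$ be the selected window. Its score is at least $2a$, so some $H'\subseteq X$ satisfies
$$\rho(H')\ge\operatorname{low}+2a\ge\max z-b+2a,\qquad z^{X,v}\ge\operatorname{low}+2a\ \text{ on }H'.$$
If a vertex of $H'$ were not selected, then $K$ vertices would have been selected, each with score at least $\operatorname{low}+a$. This would give $K+1$ entries above $\operatorname{low}$, which is impossible. Hence $H'\subseteq U$.

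The same argument applies to $-\theta$, whose denoised vector is $-z$. Using $0$ and the vectors $\pm\mathbf 1_{H'}/|H'|$, the best objective value supported on $U$ is at least
$$\max\{0,\ \|z\|_\infty-\lambda-b+2a\}.$$
Replacing $\theta$ by $\hat\theta$ loses at most $2a\le b$. By Lemma 3(a), the unrestricted maximum is at most $(\|z\|_\infty-\lambda)_+$. ∎

*Proof of Theorem 2.* Write $\Phi=\Phi_L$. The point $0$ is optimal if $\lambda\ge G$, and always has excess risk at most $G$. So assume $\lambda,\Phi<G$.

Take $a=C_1\Lambda^4\Phi$ and the parameters of Lemma 6. For $C_1$ large, a set $H$ attaining $k$ in Lemma 5 has
$$\lambda h(H)\ge\frac{a}{4C_0\log^4d}>\Phi.$$
By (3), it follows that $\psi_L(k)\le\Phi$. Since $T\le1+L/\Phi$, we get $G\sqrt{kT}/(n\epsilon)\le2\Phi$.

Because $\psi_L(1)\le\Phi<G$, the quantities $t,K,T,|\mathcal X|$ are polynomial in $d$ and $n$. By (2) and a union bound, with probability at least $1-1/n$ every mechanism has error at most
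$$\frac{C\Lambda G}{n\epsilon_0}\le C\Lambda^2\frac{G\sqrt{kT}}{n\epsilon}\le a.$$

On this event, put $E_j=F(x_j)-\min F$ and $\eta_j=2/(j+1)$. Smoothness, convexity and Lemma 6 give
$$E_j\le(1-\eta_j)E_{j-1}+\eta_jb+2L\eta_j^2.$$
By induction, $E_T\le b+8L/(T+1)\le C\Lambda^5\Phi$. Off this event the excess risk is at most $CG$, which adds at most $CG/n\le C\Phi$ to the expectation. ∎

## Appendix C: Proof of Theorem 3

The hard instance consists of a well-connected hub, on which the penalty keeps $x$ nearly constant, and many leaves. The data decide which leaves should be fused with the hub. We first construct this structure and recall the fingerprinting bound.

**Lemma 7.** Let $|H|=s$ and $h(H)\ge h>0$, and let $H$ contain at least $\beta s\ge C$ branch vertices. Let $H^+$ consist of $H$ and its neighbors. Then there are disjoint sets $B,Q\subseteq H^+$ such that
$$|B|\ge s/(\Delta+1),\qquad h(B)\ge ch/\log d,\qquad |Q|\ge c\beta s.$$
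Moreover, $Q$ is independent, and its vertices can be assigned distinct neighbors in $B$, called their parents.

*Proof.* Consider a bipartition of $H^+$ that cuts $p$ edges. Each side $Y$ has $|Y|\le(\Delta+1)|Y\cap H|+p$, and one side has $|Y\cap H|\le p/h$. Since $h\le\Delta$, it follows that $h(H^+)\ge h/(2\Delta+1)$.

Choose at least $\beta s/(\Delta^2+1)$ branch vertices of $H$ at pairwise distance at least three. Their stars are disjoint and extend to a spanning tree of $H^+$. This tree has at least as many leaves as chosen vertices. Delete each leaf independently with probability $1/2$, and let $B$ be the set of remaining vertices. It contains all internal vertices, so $|B|\ge s/(\Delta+1)$.

At most $d^{\,i}$ bipartitions of $H^+$ cut exactly $i$ tree edges. Fix one that cuts $p\ge Ci\log d$ edges of $H^+$. These edges contain a matching of size at least $p/(2\Delta)$, whose members survive independently with probability at least $1/4$. Hence at least $p/(16\Delta)$ survive, except with probability $e^{-p/(64\Delta)}\le(8d)^{-i}$. The total failure probability over all such bipartitions is at most $1/7$. We can therefore fix an outcome with no failure in which at least half of the leaves are deleted.

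Extend any bipartition of $B$ to $H^+$ by placing each deleted leaf with its tree neighbor, and define $i,p$ as above. All $i$ cut tree edges lie in $B$. Whether or not $p\ge Ci\log d$, at least $cp/\log d$ edges of $B$ are therefore cut. Thus $h(B)\ge c\,h(H^+)/\log d$.

Finally, let $Q$ be a maximal set of deleted leaves at pairwise distance at least three. ∎

**Lemma 8.** Let $\pi$ be uniform on $[-1,1]^N$. Given $\pi$, let $l_1,\dots,l_{n_0}\in\{\pm1\}^N$ have independent entries with $\mathbb E\,l_i=\pi$, and let $\bar l$ be their average. Then every $(\epsilon,\delta)$-DP output $w\in[0,1]^N$ satisfies
$$\mathbb E\langle w,\bar l\rangle\le(n_0+2)(\epsilon\sqrt N+2\delta N).$$

*Proof.* The posterior mean of $\pi$ is $n_0\bar l/(n_0+2)$. With $Y_i=\langle w,l_i-\pi\rangle$, this gives
$$\mathbb E\langle w,\bar l\rangle=\frac{n_0+2}{2n_0}\sum_i\mathbb EY_i.$$
Define $Y_i'$ like $Y_i$, but with the output computed after replacing record $i$ by a fixed record. Then $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\sqrt N$, and both variables are bounded by $2N$ in absolute value. Integrating the privacy inequality over upper and lower tails yields
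$$\mathbb EY_i\le e^\epsilon\mathbb E(Y_i')_+-e^{-\epsilon}\mathbb E(Y_i')_-+4\delta N\le2\epsilon\sqrt N+4\delta N.\qquad∎$$

*Proof of Theorem 3(ii).* Apply Lemma 7 to each $H_j$. Shrink the sets $Q_j$ to a common size $k\ge c\beta s$. Put $Q=\bigcup_jQ_j$, $Z=Q\cup\bigcup_jB_j$ and $N=mk$. There are no edges between different sets $B_j\cup Q_j$.

*The instance.* Direct every edge from $B_j$ to $Q_j$, and every edge from $Z$ to $V\setminus Z$. Define the linear function
$$p(x)=\lambda x(Z)+\lambda\sum_{i\to i'}(x_i-x_{i'}).\tag{6}$$
Then $\lambda\|Ax\|_1-p(x)$ is a sum of nonnegative terms. In particular,
$$\lambda\|Ax\|_1-p(x)\ge\lambda\sum_j\mathrm{TV}_j(x)+\lambda\sum_{v\in Q}(x_v-x_{\mathrm{par}(v)})_+,\tag{7}$$
where $\mathrm{TV}_j$ is the total variation over the edges inside $B_j$.

Let $\varphi$ be the convex function that vanishes on $(-\infty,1/m]$ and whose derivative rises linearly to $1$ at $2/m$, then stays at $1$. Thus $\varphi(u)\ge(u-2/m)_+$. For small constants $c'\ll c$, set
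$$n_0=\min\{n,\lfloor c\sqrt N/\epsilon\rfloor\},\qquad \tau=c'\min\Big\{\frac{\lambda h}{\log d},\frac Lm,\frac{G\sqrt N}{n\epsilon}\Big\},$$
omitting $L/m$ if $m=1$. Then $n_0\ge1$, $\tau\le\lambda\min\{1,h(B_j)/2\}$ and $\tau n/n_0\le G/2$. Use the loss
$$f(x,l)=-p(x)-\tau x(Z)+\tau\sum_j\varphi(x(B_j))-\frac{\tau n}{n_0}\langle l,x_Q\rangle.$$
Draw the first $n_0$ records as in Lemma 8, and set the others to zero.

The gradient is bounded by $\lambda(\Delta+3)+G/2\le G$. For $m>1$, the smoothness constant is at most $\tau m\le L$. For $m=1$, the $\varphi$ term vanishes on the unit ball, so the loss is linear. Hence Assumption 1 holds.

*The value of a private output.* Let $\kappa=2(\Delta+1)/(ms)$, and let $\bar x_j$ be the mean of $x$ on $B_j$. For $v\in Q_j$,
$$(x_v-\kappa)_+\le(x_v-x_{\mathrm{par}(v)})_++|x_{\mathrm{par}(v)}-\bar x_j|+(\bar x_j-\kappa)_+.$$
Integrating the definition of $h(B_j)$ over the level sets on either side of a median gives
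$$\sum_{i\in B_j}|x_i-\bar x_j|\le2\,\mathrm{TV}_j(x)/h(B_j).$$
Since $k\le|B_j|$ and $\kappa|B_j|\ge2/m$, we also have $k(\bar x_j-\kappa)_+\le\varphi(x(B_j))$. The parents are distinct, so these bounds and (7) imply
$$\lambda\|Ax\|_1-p(x)+\tau\sum_j\varphi(x(B_j))\ge\tau\sum_{v\in Q}(x_v-\kappa)_+.$$

In addition, $-x(Z)\ge-1+\sum_{v\in Q}(x_v)_-$ on the unit ball. Let $x^\circ$ be $x_Q$ clipped to $[0,\kappa]^N$. As $\|\bar l\|_\infty\le1$,
$$F(x)\ge-\tau+\tau\|x_Q-x^\circ\|_1-\tau\langle\bar l,x_Q\rangle\ge-\tau-\tau\langle\bar l,x^\circ\rangle.$$
Apply Lemma 8 to $\hat x^\circ/\kappa$. Since $n_0\le c\sqrt N/\epsilon$ and $\delta\le c/n$, every private output satisfies
$$\mathbb EF(\hat x)\ge-\tau-9c\,\tau\kappa N=-\tau-18c(\Delta+1)\frac{\tau k}s.\tag{8}$$

*The optimal value.* Let $S_j=B_j\cup\{v\in Q_j:\bar l_v>0\}$ and $x^*=\sum_j\mathbf 1_{S_j}/(m|S_j|)$. Then $\lambda\|Ax^*\|_1=p(x^*)$, $x^*(Z)=1$, and all $\varphi$ terms vanish. By Jensen's inequality, $\mathbb E(\bar l_v)_+\ge\mathbb E(\pi_v)_+=1/4$. Since $|S_j|\le(\Delta+1)s$,
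$$\mathbb E\min F\le\mathbb EF(x^*)\le-\tau-\frac{\tau k}{4(\Delta+1)s}.\tag{9}$$
For $c$ small, (8) and (9) differ by at least a constant multiple of $\beta\tau$. This proves (ii). ∎

*Proof of Theorem 3(i).* Take two nonadjacent vertices $u,v$, and define $p$ by (6) with $Z=\{u,v\}$, directing the edges out of $Z$. Put $n_0=\lceil1/\epsilon\rceil$ and $\tau=n_0G/(2n)$. For $i\in Z$, let $D_i$ have $n_0$ records with loss $-p(x)-Gx_i/2$, and let its other records have loss $-p(x)$. The excess risk of $x$ on $D_i$ is at least $\tau(1-x_i)$.

Under $D_u$, one of the events $\{\hat x_u\le1/2\}$ and $\{\hat x_v\le1/2\}$ has probability at least $1/2$. If it is the second, group privacy gives it probability at least $e^{-2}/2-n_0\delta$ under $D_v$. In either case, one dataset has expected excess risk at least $c\tau$. ∎

## Appendix D: Proofs of Theorem 4 and the Corollaries

*Proof of Theorem 4.* The upper bound follows from Theorems 1 and 2. Let $H$ attain $\Phi_0$. It is connected, because $\Phi_0>0$. If $|H|\le Cr$, then $\Phi_0\le\sqrt{Cr}\,G/(n\epsilon)$, and Theorem 3(i) applies. Otherwise, Lemma 4 shows that $H$ contains at least $|H|/((\Delta+1)r)$ branch vertices, and Theorem 3(ii) applies with $m=1$. ∎

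*Proof of Corollary 1.* For the upper bounds, balance $C\lambda s^{-1/q}$ against $\psi_L(s)$ in (3).

The $q$-dimensional lattice has separator exponent $q$. Indeed, for a subgraph with $s\ge3$ vertices, take randomly shifted boxes of side $\lfloor(s/3)^{1/q}\rfloor$. They cut $O(s^{1-1/q})$ edges in expectation, and can be grouped into two sides with at least $s/3$ vertices each.

For the lower bounds with $L>0$, take $R=m=\lceil(n\epsilon)^{2/(q+3)}\rceil$. With $L=0$, take $R=\lceil(n\epsilon)^{2/(q+2)}\rceil$ and $m=1$.

In the lattice, use $m$ separated boxes of side $R$. They have $s=R^q$, $h\ge c/R$ and $\beta\ge c$.

In a branching tree, apply Lemma 4 with $t=R$. Each piece is within distance three of at most $CR$ others, so there are at least $cd/R^2\ge m$ separated pieces. Trim each to a connected set of $R$ vertices. These sets again have $h\ge c/R$ and $\beta\ge c$.

In both cases, Theorem 3(ii) gives $\mathcal R_L\ge c/(R\log d)$. ∎

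*Proof of Corollary 2.* Sufficiency follows from Corollary 1. For necessity, take a graph in the class with $d$ vertices, $d$ large, and Cheeger constant $h$. It is enough to show that $h\le Cd^{-c}$, so assume $h\ge d^{-1/4}$.

Put $r=\lceil3/h\rceil\le d/2$. Every connected set of $r$ vertices has at least three leaving edges, and so contains a branch vertex. By Lemma 4, the fraction of branch vertices is at least $ch$. Theorem 3(ii) with $H_1=V$, $m=1$ and $n=\lceil\sqrt d\rceil$ gives $\mathcal R_L\ge ch^2/\log d$. The assumed upper bound then forces $h\le Cd^{-c}$, after adjusting the constants. ∎
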